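\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\est}{\widehat{\sigma}^{2}_{m}}
\newcommand{\tgt}{\sigma^{2}_{|I}}
\newcommand{\bias}{\mathcal{B}_{m,L}}

\title{A short proof of the risk bound for ridge estimators\\
of the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar diffusion is sampled on $[0,1]$ with step $1/n$, and its squared
diffusion coefficient is estimated by constrained least squares in dimension
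$m$. We give a short proof of Ella-Mintsa's bound on the empirical risk of this
estimator for one observed path. An induction that separates even and odd
observation times replaces local times, transition densities and comparisons of
norms. The resulting bound is stronger: the risk is at most the approximation
error plus $Cm/n$, for every basis, every dimension and every interval. The
original theorem also asserts a bound on the integrated risk. We show that this
assertion is false for one path, and prove a corrected form. For independent
repeated paths we prove both bounds.
\end{abstract}

\section{Introduction}

We study the scalar equation
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0,
\end{equation}
driven by a Brownian motion $W$, with unknown coefficients. The data are $N$
independent solutions sampled with step $\Delta=1/n$, and the target is
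$\sigma^2$ on an interval $I$. Ella-Mintsa \cite{EM} estimates it by regressing
the squared increments on $m$ basis functions, under a ridge constraint.

The main result of that paper, \cite[Theorem 3.2]{EM}, concerns a single path.
It bounds the risk without conditioning on the region that the path visits.
The difficulty is that the design and the noise come from the same trajectory.
Moreover, the Gram matrix of the design stays random as $n\to\infty$, and may be
singular.

\paragraph{Related works.}
For one path, Hoffmann \cite{Ho} obtained minimax rates on an event where the
local time is bounded from below. Comte, Genon-Catalot and Rozenholc \cite{CGR}
analysed least squares estimators for ergodic diffusions by comparing the
empirical norm with a deterministic norm. The argument of \cite{EM} adapts that
scheme to a fixed horizon. It uses an It\^o expansion with six error terms, local
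times, Gaussian bounds on the transition density, and Lipschitz bounds on the
basis. The sequel \cite{EM2} proves lower bounds, and takes its upper bounds on
compact intervals from \cite{EM}.

General martingale methods need no lower bound on the Gram matrix, but they lose
a logarithm. This is the case for the regularised self-normalised inequality of
\cite{APS}, and for the covering argument that Ribordy \cite{Ri} applies to
repeated multidimensional paths. Chen, Qian, Rakhlin and Zhivotovskiy \cite{CQRZ}
show that the martingale property alone does not suffice. For a predictable
design, the expected squared norm of the projected noise can be of order $\log n$
when $m=1$, and of order $n$ when $m\ge2$.

\paragraph{Main contribution.}
\begin{enumerate}
\item We prove the empirical risk bound of \cite[Theorem 3.2]{EM} in a stronger
form, with no logarithm and no remainder term (Theorem~\ref{thm:one}). The core
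is Lemma~\ref{lem:key}: the centred squared increments of a Brownian motion,
projected on any $m$ functions of its position, have norm $O(\sqrt m)$. We know
of no earlier occurrence of this lemma. Its proof is an induction based on
L\'evy's midpoint construction. The rest is convexity and the classical
Lamperti--Girsanov reduction to Brownian motion.
\item The second inequality of \cite[Theorem 3.2]{EM}, on the integrated risk,
cannot be proved as stated. We give a counterexample
(Proposition~\ref{prop:false}), and we prove the inequality on the event where
the design controls the integrated norm.
\item The same convexity lemma, with a standard matrix inequality, gives both
bounds of the companion result \cite[Theorem 4.1]{EM} on repeated paths
(Theorem~\ref{thm:many}).
\end{enumerate}
No result of \cite{EM} is used in the proofs.

\paragraph{Outline of the paper.}
Section~\ref{sec:frame} fixes the setting. The results are stated in
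Section~\ref{sec:one} for one path and in Section~\ref{sec:many} for repeated
paths. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains
the proofs. The whole proof of the main theorem is in Sections~\ref{sec:tech}
and~\ref{sec:mainproof}.

\section{Framework and assumptions}\label{sec:frame}

The hypotheses on the coefficients are those of \cite{EM}.

\begin{assumption}\label{ass}
\begin{enumerate}
\item Both $b$ and $\sigma$ are Lipschitz on $\R$, with constant $L_0$.
\item We have $0<\sigma_0\le\sigma\le\sigma_1<\infty$ for two constants
$\sigma_0,\sigma_1$.
\item The function $\sigma$ is of class $\mathcal C^2$, and $\sigma''$ has
polynomial growth.
\end{enumerate}
\end{assumption}

\subsection{Definitions and notations}

Let $X^1,\dots,X^N$ be the observed copies of $X$. For a Borel function $h$, put
\[
\|h\|_{n,N}^2=\frac1{Nn}\sum_{j=1}^N\sum_{k=0}^{n-1}h^2(X^j_{k\Delta}),\qquad
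\|h\|_n^2=\frac1n\sum_{k=0}^{n-1}\int h^2(x)\,\P(X_{k\Delta}\in dx),\qquad
\|h\|^2=\int_Ih^2 .
\]
Thus $\E\|h\|_{n,N}^2=\|h\|_n^2$ when $h$ is deterministic. We call a risk
\emph{empirical} if it is measured in $\|\cdot\|_{n,N}$, and \emph{integrated}
if it is measured in $\|\cdot\|_n$. The Euclidean norm is $|\cdot|$, the moment
norms of random variables are $\|\cdot\|_{L^q}$, and $\preceq$ is the usual order
on symmetric matrices.

\subsection{Spaces of approximation}

Let $\phi_0,\dots,\phi_{m-1}$ be linearly independent bounded Borel functions
that vanish outside $I$, and let $\cS_m$ be their span. For $L>0$, define the
convex set
\[
\cS_{m,L}=\Big\{\sum_{\ell=0}^{m-1}a_\ell\phi_\ell:\ |a|^2\le mL\Big\}.
\]
With $\tgt=\sigma^2\one_I$, the approximation error is
\[
\bias=\inf_{h\in\cS_{m,L}}\|h-\tgt\|_n^2 .
\]
On a compact interval, \cite{EM} considers two families. The family [B] consists
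of the B-splines of a fixed degree $M$ on $K$ equal cells, so that $m=K+M$. The
family [CS--OB] consists of the orthonormal systems with
$\sum_\ell\|\phi_\ell\|_\infty^2=O(m^r)$ and
$\sum_\ell\|\phi_\ell'\|_\infty^2=O(m^{r'})$.

\subsection{Ridge estimators}

Set $U^j_k=(X^j_{(k+1)\Delta}-X^j_{k\Delta})^2/\Delta$. The estimator is any
measurable choice of
\[
\est\in\operatorname*{arg\,min}_{h\in\cS_{m,L}}\
\sum_{j=1}^N\sum_{k=0}^{n-1}\big(U^j_k-h(X^j_{k\Delta})\big)^2 .
\]
To discuss the integrated risk we use, for $\kappa>0$, the event
\[
\Omega_\kappa=\big\{\|h\|_n^2\le\kappa\|h\|_{n,N}^2\ \text{ for all }
h\in\cS_m\big\}.
\]

\section{Estimation from a single diffusion path}\label{sec:one}

Let $N=1$. For $I$ compact, $L=\log n$ and any $\gamma>1$,
\cite[Theorem 3.2]{EM} asserts that, as $n\to\infty$,
\begin{align}
\E\|\est-\tgt\|_{n,1}^2&\le3\,\bias+C\varepsilon_{n,m},\label{eq:EM1}\\
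\E\|\est-\tgt\|_{n}^2&\le\frac{34\tau_1}{\tau_0}\,\bias+C'\varepsilon_{n,m},
\label{eq:EM2}
\end{align}
where
\[
\varepsilon_{n,m}=\frac{m^{\alpha'}}{n}
+\frac{m^{\alpha\gamma+1}\log n}{n^{\gamma/2}}+\Delta^2 .
\]
Here $(\alpha,\alpha')$ is $(2,1)$ for [B] and $((r+r')/2,r)$ for [CS--OB]. The
numbers $\tau_0\le\tau_1$ are the constants used there to compare $\|\cdot\|_n^2$
with $\|\cdot\|^2$.

\subsection{The risk bound}

\begin{theo}\label{thm:one}
Let $N=1$ and let Assumption~\ref{ass} hold. There is a constant $C$, depending
only on $\sigma_0,\sigma_1,L_0$ and $|b(0)|$, such that for every interval
$I\subseteq\R$, every basis, all $n,m\ge1$ and all $L>0$,
\begin{equation}\label{eq:main}
\E\|\est-\tgt\|_{n,1}^2\le\bias+C\,\frac mn .
\end{equation}
Moreover, for every $\kappa>0$,
\begin{equation}\label{eq:main2}
\E\big[\|\est-\tgt\|_{n}^2\,\one_{\Omega_\kappa}\big]
\le(2+4\kappa)\,\bias+C\kappa\,\frac mn .
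\end{equation}
\end{theo}

Inequality \eqref{eq:main} implies \eqref{eq:EM1} for both families, because
$\alpha'\ge1$. Indeed, an orthonormal system on $I$ satisfies
$\sum_\ell\|\phi_\ell\|_\infty^2\ge m/|I|$, which forces $r\ge1$.

If $\bias=O(m^{-2\beta})$, the choice $m\asymp n^{1/(2\beta+1)}$ gives an
empirical risk of order $n^{-2\beta/(2\beta+1)}$. The restriction $\beta>3/2$ of
\cite[Corollary 3.3]{EM} is not needed. Since $I$ may be unbounded,
\eqref{eq:main} also applies in the setting of \cite[Theorem 3.4]{EM}, where the
stochastic term is at least of order $\sqrt{m/n}\,\log n$. The estimator is
truncated there from above at $\sqrt L$, which can only decrease the error once
$\sqrt L\ge\sigma_1^2$.

\subsection{The integrated risk}

The indicator in \eqref{eq:main2} cannot be removed, because one path says
nothing about a region that it does not visit. This obstruction is classical,
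and it is the reason for the conditioning in \cite{Ho}.

\begin{prop}\label{prop:false}
Let $N=1$, $I=[-1,1]$, $b=0$ and $L=\log n$, and take the cubic B-splines with
$K=16$. There are two diffusion coefficients satisfying Assumption~\ref{ass}, and
a constant $c>0$, with the following properties for all $n\ge4$. Both have
$\bias=0$, and the two integrated risks of any estimator add up to at least $c$.
In particular, \eqref{eq:EM2} is false.
\end{prop}

The faulty step in \cite{EM} deduces $\|h\|^2\le1/\tau_0$ from
$\int_0^1h^2(X_s)\,ds=1$. The inequality invoked,
$\E\int_0^1h^2(X_s)\,ds\ge\tau_0\|h\|^2$, holds only in expectation. The same
step occurs in the proof of \eqref{eq:EM1}, so Theorem~\ref{thm:one} also closes
a gap in that proof.

\section{Estimation from repeated diffusion paths}\label{sec:many}

Now let $I$ be compact. We assume that, for some $c_0$ independent of $m$,
\begin{equation}\label{eq:basis}
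\|h\|_\infty\le c_0\,m\,\|h\|\quad\text{and}\quad\|h\|\le c_0|a|
\qquad\text{for all }h=\sum_\ell a_\ell\phi_\ell .
\end{equation}
This holds for orthonormal systems with $r\le2$, by the Cauchy--Schwarz
inequality. It holds for [B] by the equivalence of norms on polynomials of degree
at most $M$, applied on each cell, and by the bound
$\|h\|_\infty\le\max_\ell|a_\ell|$. So it covers every compactly supported basis
named in \cite{EM}. The statement of \cite[Theorem 4.1]{EM} displays no such
condition, but its proof uses $\|h\|_\infty\le c\sqrt m\,\|h\|$ for splines and
orthonormal systems, which is more restrictive.

\begin{theo}\label{thm:many}
Let Assumption~\ref{ass} and \eqref{eq:basis} hold. Let $N,n\ge2$,
$L=\log(Nn)$ and $m\le\sqrt N/L$. Then, with $C$ depending only on $b,\sigma,I$
and $c_0$,
\begin{align*}
\E\|\est-\tgt\|_{n,N}^2&\le\bias+C\Big(\frac m{Nn}+\Delta^2\Big),\\
\E\|\est-\tgt\|_{n}^2&\le10\,\bias+C\Big(\frac m{Nn}+\Delta^2\Big).
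\end{align*}
\end{theo}

In \cite[Theorem 4.1]{EM} the leading constants are $3$ and $34$, there is an
additional exponential remainder, and the dimension is restricted to
$m\le\sqrt{\min(n,N)}/L$.

\section{Conclusion}\label{sec:concl}

For one path, the stochastic part of the empirical risk is at most $Cm/n$,
however degenerate the design. Control of the Gram matrix is needed only to pass
to the integrated risk. Our change of measure has a cost that can grow
exponentially with $N$, which is why repeated paths are treated separately. We do
not know whether the first bound of Theorem~\ref{thm:many} holds for all bases
and all $m$. The adaptive estimators of \cite{EM} are not considered here.

\section{Proofs}\label{sec:proofs}

We write $f=\tgt$ and $\widehat f=\est$. The positive constants $c,C$ may change
from line to line, and depend only on the quantities allowed in the statement
being proved.

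\subsection{Technical results}\label{sec:tech}

The noise enters only through
\[
\nu(h)=\frac1{Nn}\sum_{j,k}h(X^j_{k\Delta})
\big(U^j_k-\sigma^2(X^j_{k\Delta})\big),\qquad
\xi=\sup\{\nu(h):h\in\cS_m,\ \|h\|_{n,N}\le1\}.
\]
The first lemma is the usual inequality for least squares on a convex set; see
for instance \cite{Be}.

\begin{lemma}\label{lem:convex}
For every $h\in\cS_{m,L}$,
\begin{align*}
\|\widehat f-f\|_{n,N}^2&\le\|h-f\|_{n,N}^2+\xi^2,\\
\|\widehat f-f\|_{n}^2&\le2\|h-f\|_n^2+4\kappa\|h-f\|_{n,N}^2+8\kappa\xi^2
\qquad\text{on }\Omega_\kappa .
\end{align*}
\end{lemma}

\begin{proof}
Put $d=\widehat f-h$. Minimality on a convex set gives
$\langle U-\widehat f,d\rangle_{n,N}\ge0$. Since $d$ vanishes outside $I$, it
follows that
$\langle\widehat f-f,d\rangle_{n,N}\le\nu(d)\le\xi\|d\|_{n,N}$. By polarisation,
\[
\|\widehat f-f\|_{n,N}^2+\|d\|_{n,N}^2\le\|h-f\|_{n,N}^2+2\xi\|d\|_{n,N}.
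\]
The bound $2\xi x\le\xi^2+x^2$ gives the first claim. The bound
$2\xi x\le2\xi^2+x^2/2$ gives $\|d\|_{n,N}^2\le2\|h-f\|_{n,N}^2+4\xi^2$. The
second claim follows, since
$\|\widehat f-f\|_n^2\le2\|h-f\|_n^2+2\kappa\|d\|_{n,N}^2$ on $\Omega_\kappa$.
\end{proof}

The second lemma is the classical reduction to Brownian motion. Let
$\Lambda(x)=\int_0^xdy/\sigma(y)$ be the Lamperti transform, and put
$Y_t=\Lambda(X_t)$.

\begin{lemma}\label{lem:girsanov}
There are a probability $\Q$ equivalent to $\P$, under which $Y$ is a Brownian
motion on $[0,1]$, and constants $p>1$ and $C$ depending only on
$\sigma_0,\sigma_1,L_0,|b(0)|$, such that $\E F\le C\|F\|_{L^p(\Q)}$ for every
random variable $F\ge0$.
\end{lemma}

\begin{proof}
By It\^o's formula, $dY_t=\theta(Y_t)\,dt+dW_t$, where
$\theta=(b/\sigma-\sigma'/2)\circ\Lambda^{-1}$ satisfies
$|\theta(y)|\le C(1+|y|)$. Gronwall's lemma gives
$\Theta:=\sup_{t\le1}\theta^2(Y_t)\le C(1+\sup_{t\le1}W_t^2)$. Hence
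$\E e^{c\Theta}\le C$ for some $c>0$. Novikov's condition therefore holds on each
interval of a fine enough partition of $[0,1]$, and so
\cite[Corollary 3.5.14]{KS}
\[
Z_t=e^{-J_t-\langle J\rangle_t/2},\qquad J_t=\int_0^t\theta(Y_s)\,dW_s,
\]
is a martingale. By Girsanov's theorem, $Y$ is a Brownian motion under
$d\Q=Z_1\,d\P$.

Choose $\lambda>0$ with $2\lambda^2+\lambda\le c$, and put $p=1+1/\lambda$.
H\"older's inequality gives
$\E F\le\|F\|_{L^p(\Q)}(\E Z_1^{-\lambda})^{1-1/p}$. By the Cauchy--Schwarz
inequality,
\[
(\E Z_1^{-\lambda})^2\le
\E e^{2\lambda J_1-2\lambda^2\langle J\rangle_1}\
\E e^{(2\lambda^2+\lambda)\langle J\rangle_1}\le1\cdot\E e^{c\Theta}\le C.
\qedhere
\]
\end{proof}

We also use a standard consequence of Nelson's hypercontractivity
\cite[Chapter 5]{Ja}. If $F$ is a polynomial of degree at most two in independent
standard Gaussian variables, then $\|F\|_{L^q}\le(q-1)\|F\|_{L^2}$ for $q\ge2$.
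For a vector $F=(F_i)$ of such polynomials, the triangle inequality in $L^{q/2}$
then gives
\begin{equation}\label{eq:moments}
\big\||F|\big\|_{L^q}^2\le\sum_i\|F_i\|_{L^q}^2\le q^2\,\E|F|^2 .
\end{equation}

\subsection{Proofs of Section~\ref{sec:one}}

\subsubsection{Proof of Theorem~\ref{thm:one}}\label{sec:mainproof}

Let $B$ be a Brownian motion on $[0,\infty)$, and let $\mathcal V$ be a vector
space of Borel functions on $\R$ of dimension at most $m$. A \emph{grid} is a
finite progression $T=\{s,s+\delta,\dots,s+l\delta\}\subset[0,\infty)$, together
with its step $\delta>0$. Define $z^T\in\R^T$ by
\[
z^T_t=\frac{(B_{t+\delta}-B_t)^2}{\delta}-1,
\]
and let $P^T$ be the orthogonal projector of $\R^T$ onto the random subspace
$\{(v(B_t))_{t\in T}:v\in\mathcal V\}$.

\begin{lemma}\label{lem:key}
For every grid $T$ and every $q\ge2$, we have
$\big\||P^Tz^T|\big\|_{L^q}\le64q^2\sqrt m$.
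\end{lemma}

The idea is to keep every second point. Given the coarser path, the design is
fixed, and the noise is one half of the coarser noise plus independent centred
terms. The resulting factor $1/4$ in the squared norm outweighs the factor $2$
paid for treating even and odd points separately.

\begin{proof}
Introduce the random Euclidean seminorm
\[
|x|_T^2=|P^Tx|^2+\sum_{t\in T}P^T_{tt}\,x_t^2 ,
\]
and put $a=64q^2$. We prove that $\big\||z^T|_T\big\|_{L^q}\le a\sqrt m$ for all
grids, by induction on the number of points. If $T=\{t\}$, then
$|z^T|_T\le\sqrt2\,|z^T_t|$, whose $L^q$ norm is at most $2q$ by
\eqref{eq:moments}.

Otherwise, split $T$ into its points of even and of odd index. This gives two
smaller grids $T_0,T_1$ of step $2\delta$. The range of $P^T$ lies in that of
$P^{T_0}\oplus P^{T_1}$, so $P^T\preceq P^{T_0}\oplus P^{T_1}$. The diagonal
entries are then ordered too. Hence, restricting $z^T$ to each half,
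\begin{equation}\label{eq:split}
|z^T|_T^2\le|z^T|_{T_0}^2+|z^T|_{T_1}^2 .
\end{equation}

Fix $S\in\{T_0,T_1\}$, and let $\mathcal G$ be generated by
$(B_t,B_{t+2\delta})_{t\in S}$. For $t\in S$ put
\[
u_t=\frac{B_{t+2\delta}-B_t}{\sqrt{2\delta}},\qquad
w_t=\frac{2B_{t+\delta}-B_t-B_{t+2\delta}}{\sqrt{2\delta}} .
\]
The projector $P^S$ and the variables $u_t$ and $z^S_t=u_t^2-1$ are
$\mathcal G$-measurable. The $w_t$ are independent standard Gaussian variables,
independent of $\mathcal G$, because $w_t$ is uncorrelated with every $B_s$ with
$s\notin(t,t+2\delta)$. We have
\[
z^T_t=\tfrac12(u_t+w_t)^2-1=\tfrac12z^S_t+\eta_t,\qquad
\eta_t=u_tw_t+\tfrac12(w_t^2-1).
\]
Given $\mathcal G$, the $\eta_t$ are independent and centred, with variances
$u_t^2+\frac12=z^S_t+\frac32$. Since $\sum_tP^S_{tt}\le m$, the Cauchy--Schwarz
inequality gives
\[
\E\big[|\eta|_S^2\,\big|\,\mathcal G\big]
=2\sum_{t\in S}P^S_{tt}\big(z^S_t+\tfrac32\big)\le2\sqrt m\,|z^S|_S+3m .
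\]
Given $\mathcal G$, the quantity $|\eta|_S$ is the Euclidean norm of a vector of
polynomials of degree at most two in $w$. We apply \eqref{eq:moments}
conditionally, and then the induction hypothesis:
\[
\big\||\eta|_S\big\|_{L^q}^2\le q^2\big\|2\sqrt m\,|z^S|_S+3m\big\|_{L^{q/2}}
\le q^2(2a+3)\,m .
\]
Thus $\big\||z^T|_S\big\|_{L^q}\le(a/2+q\sqrt{2a+3})\sqrt m$ for both halves.
Insert this in \eqref{eq:split} and use the triangle inequality in $L^{q/2}$.
Since $q=\sqrt a/8$ and $4a+6\le5a$,
\[
\big\||z^T|_T\big\|_{L^q}\le\Big(\frac a{\sqrt2}+q\sqrt{4a+6}\Big)\sqrt m
\le\Big(\frac1{\sqrt2}+\frac{\sqrt5}8\Big)a\sqrt m\le a\sqrt m .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:one}}]
We drop the index $j=1$. Taking expectations in Lemma~\ref{lem:convex}, and then
the infimum over $h$, reduces both claims to the bound $\E\xi^2\le Cm/n$.

Put $g_k=(Y_{(k+1)\Delta}-Y_{k\Delta})/\sqrt\Delta$. The mean value theorem for
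$\Lambda$ gives $X_{(k+1)\Delta}-X_{k\Delta}=\sigma(x_k)\sqrt\Delta\,g_k$, for
some $x_k$ between $X_{k\Delta}$ and $X_{(k+1)\Delta}$. So
$U_k=\sigma^2(x_k)g_k^2$. As $\sigma^2$ is $2L_0\sigma_1$-Lipschitz,
\[
U_k-\sigma^2(X_{k\Delta})=\sigma^2(X_{k\Delta})(g_k^2-1)+\rho_k,\qquad
|\rho_k|\le2L_0\sigma_1^2\sqrt\Delta\,|g_k|^3 .
\]
Form $z^T$ and $P^T$ from the path $Y$, the grid
$T=\{0,\Delta,\dots,(n-1)\Delta\}$ and the space
$\mathcal V=\{(\sigma^2h)\circ\Lambda^{-1}:h\in\cS_m\}$. Then
$z^T=(g_k^2-1)_k$. If $h\in\cS_m$ and $\|h\|_{n,1}\le1$, the vector
$((\sigma^2h)(X_{k\Delta}))_k$ lies in the range of $P^T$ and has norm at most
$\sigma_1^2\sqrt n$. Hence $\sqrt n\,\xi\le\sigma_1^2|P^Tz^T|+|\rho|$, and
\[
n\xi^2\le C\Big(|P^Tz^T|^2+\frac1n\sum_{k=0}^{n-1}g_k^6\Big).
\]
Under $\Q$, the process $Y$ is a Brownian motion and the $g_k$ are standard
Gaussian. By Lemma~\ref{lem:key} with $q=2p$, the right-hand side has norm at
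most $Cm$ in $L^p(\Q)$. Lemma~\ref{lem:girsanov} now gives $n\,\E\xi^2\le Cm$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:false}}

The remaining results need a known lower bound on the integrated norm. We recall
its proof by Brownian bridges, in the manner of \cite{DF}.

\begin{lemma}\label{lem:lower}
If $I$ is compact, there is $\tau>0$, depending only on $b,\sigma,I$, such that
$\|h\|_n^2\ge\tau\|h\|^2$ for all Borel functions $h$ and all $n\ge2$.
\end{lemma}

\begin{proof}
We keep the notation of Lemma~\ref{lem:girsanov}. The function $\theta$ is
locally Lipschitz, so the It\^o--Tanaka formula gives
\[
\log(1/Z_t)=\int_0^{Y_t}\theta(y)\,dy-\frac12\int_0^t(\theta'+\theta^2)(Y_s)\,ds .
\]
Choose $H$ with $\Lambda(I)\subset[-H,H]$. Then $1/Z_t\ge c$ on the event
$A_t=\{\sup_{s\le t}|Y_s|\le H+1\}$. For $|y|\le H$ and $t\le1$, the probability
$\Q(A_t\mid Y_t=y)$ is at least the probability that a standard Brownian bridge
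stays in $[-1,1]$, which is positive. Hence, for $t\in[1/2,1]$,
\[
\E h^2(X_t)\ge c\,\E_\Q\big[h^2(\Lambda^{-1}(Y_t))\one_{A_t}\big]
\ge c\int_{\Lambda(I)}h^2(\Lambda^{-1}(y))\,dy\ge c\|h\|^2 .
\]
At least one third of the times $k\Delta$, $0\le k<n$, lie in $[1/2,1]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:false}}]
Let $\chi\ge0$ be the basis spline with knots
$\frac12,\frac58,\frac34,\frac78,1$. It is of class $\mathcal C^2$ on $\R$ and is
supported in $[\frac12,1]$. The coefficients $\sigma=1$ and
$\sigma=\sqrt{1+\chi}$ satisfy Assumption~\ref{ass}, and their targets are
$f_0=\one_I$ and $f_1=\one_I+\chi$. The $m=19$ basis splines sum to one on $I$.
So the coefficient vectors of $f_0$ and $f_1$ have squared norms $19$ and $22$,
which are at most $19\log n$ for $n\ge4$. Thus $\bias=0$ in both models.

Drive both equations by the same $W$. On the event
$A=\{\max_{t\le1}W_t<\frac12\}$ both solutions equal $W$, so an estimator takes
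the same value $\widetilde f$ in the two models. Let $\tau$ be the smaller of the
two constants given by Lemma~\ref{lem:lower}. The sum of the two integrated risks
is at least
\[
\tau\,\E\big[(\|\widetilde f-f_0\|^2+\|\widetilde f-f_1\|^2)\one_A\big]
\ge\frac\tau2\,\|\chi\|^2\,\P(A)>0 .
\]
This bound does not depend on $n$, whereas $\varepsilon_{n,19}\to0$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:many}}

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tr} in the following
form. If $G_1,\dots,G_N$ are independent symmetric $m\times m$ random matrices
with $0\preceq G_j\preceq R\,\mathrm{Id}$ and $\E G_j=\mathrm{Id}$, then
\begin{equation}\label{eq:chernoff}
\P\Big(\lambda_{\min}\Big(\frac1N\sum_{j=1}^NG_j\Big)<\frac12\Big)
\le m\,e^{-N/(8R)} .
\end{equation}
Its use for least squares follows \cite{CDL} and, for independent diffusion
paths, \cite{CG}. As in \cite{Ri}, we centre the responses by their conditional
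means.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:many}}]
\emph{The design.} By \eqref{eq:basis} and Lemma~\ref{lem:lower}, we have
$\|h\|_\infty^2\le R\|h\|_n^2$ on $\cS_m$, with $R=c_0^2m^2/\tau$. Let $\psi$ be
the column vector formed by an orthonormal basis of $(\cS_m,\|\cdot\|_n)$. Then
$|\psi(x)|^2\le R$ for all $x$. Apply \eqref{eq:chernoff} to
$G_j=\frac1n\sum_k(\psi\psi^{\top})(X^j_{k\Delta})$. Since $N/m^2\ge L^2$, we get
$\P(\Omega_2^c)\le me^{-cL^2}$. By \eqref{eq:basis} again,
$\|\widehat f-f\|_\infty^2\le Cm^3L\le Ce^{2L}$. So the contribution of
$\Omega_2^c$ to either risk is at most
\[
Cm\,e^{2L-cL^2}\le Cm\,e^{-L}=\frac{Cm}{Nn}.
\]

\emph{The noise.} Write $\E_x$ for the expectation when the diffusion starts at
$x\in I$. For $q\ge2$ and $s\le1$, the standard estimate
$\E_x|X_s-x|^q\le C_qs^{q/2}$ holds uniformly on $I$ \cite[Section 5.3]{KS}. By
It\^o's formula,
\[
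\E_x(X_\Delta-x)^2=\int_0^\Delta\E_x\big[2(X_s-x)b(X_s)+\sigma^2(X_s)\big]\,ds .
\]
Here
\[
\big|\E_x[(X_s-x)b(X_s)]\big|\le|b(x)|\,|\E_x(X_s-x)|+L_0\,\E_x(X_s-x)^2\le Cs .
\]
Also $|\E_x\sigma^2(X_s)-\sigma^2(x)|\le Cs$, by It\^o's formula for $\sigma^2$,
whose first two derivatives have polynomial growth. By the Markov property, on
$\{X^j_{k\Delta}\in I\}$ we can therefore write
\[
U^j_k-\sigma^2(X^j_{k\Delta})=\zeta^j_k+\rho^j_k,\qquad|\rho^j_k|\le C\Delta,
\]
where, given the path $X^j$ up to time $k\Delta$, the variable $\zeta^j_k$ is
centred with variance at most $C$. The terms of
$V=\frac1{Nn}\sum_{j,k}\psi(X^j_{k\Delta})\zeta^j_k$ are orthogonal, so
$\E|V|^2\le Cm/(Nn)$.

For $h\in\cS_m$ we have $\nu(h)\le|V|\,\|h\|_n+C\Delta\|h\|_{n,N}$. Hence
$\xi\le\sqrt2\,|V|+C\Delta$ on $\Omega_2$, and
\[
\E\big[\xi^2\one_{\Omega_2}\big]\le C\Big(\frac m{Nn}+\Delta^2\Big).
\]
Lemma~\ref{lem:convex}, applied on $\Omega_2$ with $\kappa=2$, gives both bounds.
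\end{proof}

\end{document}
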